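\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Trd}{\operatorname{Trd}}
\newcommand{\Nrd}{\operatorname{Nrd}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Approximation Threshold of Rank-Metric Decoding in Fixed Dimension}
\author{Claude}
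\date{Autonomous unpublished manuscript}
\titlerunning{The approximation threshold of rank-metric decoding}
\institute{}
\maketitle

\begin{abstract}
Let a prime power $q$ and a dimension $k$ be fixed, the length $n$ and the extension degree $m$ being part of the input. We determine how well the basic problems on $\F_{q^m}$-linear rank-metric codes of dimension $k$ can be approximated in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the best constant factor is exactly $k+1$ for the nearest codeword, exactly $k$ for the minimum distance, and exactly $2$ for the nearest codeword of a Gabidulin code. Gaborit recently showed that exact decoding is NP-hard in dimension one, by separating the distances $n-2$ and $n-1$. Our lower bounds come from a gap that is asymptotically as large as possible: for $k\ge2$ and $\eps>0$, it is NP-hard to distinguish codes of minimum distance at most $(1/k+\eps)n$ from codes of minimum distance at least $(1-\eps)n$. The reduction is deterministic, and $m$ is polynomial in the size of the source instance. It turns an almost satisfiable linear system into two spaces of rational functions that are almost scalar multiples of each other, and uses a division algebra to exclude all other multipliers. The matching algorithm for general codes is an iterated Frobenius linearization.
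\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

Decoding $\F_{q^m}$-linear codes in the rank metric is the problem on which rank-based cryptography rests. Gaborit and Z\'emor \cite{GZ16} proved it hard, together with the minimum distance problem, by a randomized embedding of the Hamming metric. Gaborit \cite{Gab26} then found a deterministic reduction with a surprising feature: decoding is NP-hard for Gabidulin codes of dimension \emph{one}, and minimum distance is NP-hard in dimension \emph{two}. Gandikota, Jha and Venkitesh \cite{GJV26} have since obtained NP-hardness at every rate.

Hardness in fixed dimension has no counterpart in the Hamming metric, and it is natural to ask how strong it is. The instances of \cite{Gab26} have distance $n-2$ or $n-1$. They leave open that a code of fixed dimension could be decoded from $0.99n$ errors, or that the distance could be approximated within every factor $1+\eps$. The strong inapproximability theorems for the Hamming metric \cite{ABSS97,DMS03} and for spaces of matrices \cite{GRT26} need a growing dimension. To the best of our knowledge, no constant factor larger than one was known to be hard in any fixed dimension.

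On the algorithmic side, two radii stand out. Gabidulin codes \cite{Del78,Gab85} are decoded up to $(n-k)/2$ errors. Beyond this radius lists can be exponential \cite{RW16}, and the decoder of \cite{RJB20} takes exponential time. For random codes, the linearization attack of Gaborit, Ruatta and Schrek \cite{GRS16} handles about $n/(k+1)$ errors. We prove that in fixed dimension these two radii mark the exact limits of worst-case approximation.

\subsection{The idea of the method}

As in \cite{Gab26}, a codeword of low rank is an $\F_q$-linear map with a large kernel, and polynomial identities can be simulated in a finite field of polynomial degree. The kernel is a plane in \cite{Gab26}. Here it must fill a fraction $1-1/k$ of the space, and every other kernel must be negligible on no-instances. Three ideas achieve this.

\emph{First, violated equations add up while degrees do not.} We encode an assignment of a linear system by a polynomial $f(T)$ and use the sum $f(T_1)+\dots+f(T_R)$. Its degree does not depend on $R$, but the system can be tested in each of the $R$ variables. Each violated equation forces a certain polynomial to vanish on a hyperplane. For a large constant $R$ and a no-instance, there are too many hyperplanes.

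\emph{Second, a division algebra removes the solutions at infinity.} The resulting test is homogeneous, so it is also passed by multipliers that set the right-hand side of the system to zero. To exclude them we write $f$ as the reduced trace of a skew polynomial of prescribed reduced norm. This is possible for every $f$ that we need, and the norm equation has no point at infinity over any extension of small degree.

\emph{Third, a cyclic symmetry produces the fraction $1/k$.} The first two steps give spaces $G$ and $W$ such that $\mu G$ is almost $W$ for some scalar $\mu$ on yes-instances. On a tensor product of copies of these spaces, $\mu$ allows a codeword to act as the trace of a cyclic group of order $k$, which has relative rank about $1/k$.

\subsection{Contributions and organization}

Theorem~\ref{thm:gap} separates the relative distances $1/k+\eps$ and $1-\eps$ for codes of any fixed dimension $k\ge2$. Theorem~\ref{thm:gab} separates $1/2+\eps$ and $1-\eps$ for the decoding of Gabidulin codes of any fixed dimension, which addresses the questions of \cite{Gab26} on smaller radii and higher dimensions. With matching algorithms, this gives the thresholds $k$, $k+1$ and $2$ of Theorem~\ref{thm:threshold}. All these results concern the worst case, with $q$ fixed and $m$ part of the input. We do not prove hardness for square codes.

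Several tools come from elsewhere. The source problem is due to H{\aa}stad \cite{Has01}. Moment matrices and their flat levels are used for rank gaps by Guruswami, Ren and Tang \cite{GRT26}. Traces of elements of fixed norm in a division algebra are used by Poonen \cite{Poo09} in Diophantine definitions. The cyclic symmetry plays the part of folding \cite{BGS98}. Our algorithm is an elementary worst-case version of the Frobenius techniques of \cite{Ove08,GRS16}.

\emph{Organization.} Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. The reduction occupies Sections~\ref{sec:rat}--\ref{sec:codes}. Section~\ref{sec:cons} treats Gabidulin codes and gives the algorithms, and Section~\ref{sec:disc} lists open questions.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Background: known problems}

The prime power $q$ is fixed, and $p$ is the characteristic. The rank $\rk(v)$ of $v\in\F_{q^m}^n$ is the $\F_q$-dimension of the span of its coordinates. A \emph{code} is an $\F_{q^m}$-subspace $C\subset\F_{q^m}^n$, given by a generator matrix. We put
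\[
d(C)=\min_{c\in C\setminus\{0\}}\rk(c),\qquad d(y,C)=\min_{c\in C}\rk(y-c).
\]
Computing $d(y,C)$ is the optimization form of rank syndrome decoding. If $\rk(g)=n\ge k$, the Gabidulin code $\Gab(g,k)$ is spanned by $g,g^q,\dots,g^{q^{k-1}}$, with powers taken coordinatewise.

\begin{definition}[$\Lin$]
An instance is a system of $N$ equations over $\F_p$. The equation $e$ reads $\sum_{a\in e}c_{ea}x_a=b_e$ with $c_{ea}\ne0$, where $a\in e$ means that the unknown $a$ occurs in $e$. Each equation has at most three unknowns, and each unknown occurs in at least one and at most $\Delta$ equations. In a \emph{yes-instance}, some assignment violates at most $\eta N$ equations. In a \emph{no-instance}, every assignment violates at least $\delta N$ equations.
\end{definition}

\begin{lemma}[\cite{Has01,PY91}]\label{lem:lin}
There are constants $\Delta$ and $0<\delta<1$ such that, for every $0<\eta<\delta$, it is NP-hard to distinguish yes-instances from no-instances. In a no-instance, every assignment with values in an extension field of $\F_p$ also violates at least $\delta N$ equations.
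\end{lemma}

\begin{proof}
Without the bound on occurrences, H{\aa}stad proves that the satisfiable fractions $1-\eta$ and $1/p+\eta$ are NP-hard to distinguish. Now give each occurrence its own unknown, and equate the copies of an unknown along the edges of a bounded-degree expander \cite{PY91}. This preserves the minimum number of violated equations. It multiplies the number of equations by at most a constant independent of $\eta$. For the last claim, apply to the assignment an $\F_p$-linear form sending $1$ to $1$. Satisfied equations remain satisfied.
\qed\end{proof}

\subsection{Preliminaries: systems and agreement}

We use the description of codes by $\F_q$-subspaces \cite{Ran20}, and allow matrices and arbitrary fields.

\begin{definition}[system]
Let $\cF$ be a field containing $\F_q$. A \emph{system} is a non-zero finite-dimensional $\F_q$-space $U$ of $k\times S$ matrices over $\cF$. The \emph{agreement} of a row vector $\lambda\in\cF^k$ is
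\[
\agr_U(\lambda)=\dim\{\bx\in U:\lambda\bx=0\}\,/\dim U .
\]
\end{definition}

Suppose that $\cF=\F_{q^m}$ and $S=1$. The vectors of a basis of $U$ are the columns of a $k\times n$ matrix, whose rows $g_1,\dots,g_k$ satisfy
\begin{equation}\label{eq:agr}
\rk\Bigl(\sum_j\lambda_jg_j\Bigr)=\bigl(1-\agr_U(\lambda)\bigr)\,n .
\end{equation}
The next two lemmas bring a system over a function field to this form.

\begin{lemma}[one column]\label{lem:flat}
Let $U$ be a system of $k\times S$ matrices over $\cF$, and let $r\ge1$. View the elements of $U^r$ as matrices with columns $\bx_0,\dots,\bx_{rS-1}$. Let $U'\subset\cF(X)^k$ be the image of $U^r$ under the injective map
\[
\bx\longmapsto\sum_i\bx_iX^{n_i},\qquad n_i=i+2rSi^2 .
\]
Then $\agr_{U'}(\lambda)=\agr_U(\lambda)$ for $\lambda\in\cF^k$. If $\agr_U\le\kappa$ on $\cF^k\setminus\{0\}$, then $\agr_{U'}\le\kappa+k^2/r$ on $\cF(X)^k\setminus\{0\}$.
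\end{lemma}

\begin{proof}
The first claim is clear. Let $\lambda\in\cF(X)^k$ be non-zero, and let $\Lambda$ be the $\cF$-span of its coordinates. Define $\phi:U\to\cF^S\otimes_\cF\Lambda$ by $\phi(\bx)=\sum_j(\text{row $j$ of }\bx)\otimes\lambda_j$. Applying a non-zero $\cF$-linear form on $\Lambda$ shows that $\dim\ker\phi\le\kappa\dim U$.

An element of $U^r$ is killed by $\lambda$ in $U'$ exactly when its image in $\phi(U)^r$ lies in the kernel $\mathcal N$ of the map $\cF^{rS}\otimes\Lambda\to\cF(X)$, $(y_i)\otimes\lambda^*\mapsto\sum_iy_iX^{n_i}\lambda^*$. Choose a basis $(\lambda^*_j)$ of $\Lambda$ with distinct orders at $X=0$. A non-zero difference $n_i-n_{i'}$ determines $i-i'$, by reduction modulo $2rS$, and then $i+i'$. So at most $k^2$ pairs of the products $X^{n_i}\lambda_j^*$ have the same order, and $\dim_\cF\mathcal N\le k^2$. Hence there are at most $k^2$ of the $r$ copies on which the elements of $\mathcal N$ are determined, and $\mathcal N\cap\phi(U)^r$ has $\F_q$-dimension at most $k^2\dim U$. The kernel of $\lambda$ on $U'$ thus has dimension at most $(r\kappa+k^2)\dim U$.
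\qed\end{proof}

\begin{lemma}[specialization]\label{lem:spec}
Let $K\supset\F_q$ be a finite field, and let $U\subset K[X_1,\dots,X_\nu]^k$ be a system with one column and all partial degrees less than $H$. Let $\gamma$ have degree $(kH)^\nu$ over $K$. The substitution $X_i\mapsto\gamma^{(kH)^{i-1}}$ is injective on polynomials of partial degrees less than $kH$. It preserves the rank of every submatrix of every matrix with columns in $U$.
\end{lemma}

\begin{proof}
The monomials of partial degrees less than $kH$ are sent to a $K$-basis of $K(\gamma)$. All the minors in question have partial degrees less than $kH$.
\qed\end{proof}

\section{Main results and overview of the reduction}\label{sec:main}

In the three statements, $q$, $k$ and $\eps$ are fixed, while $n$ and $m$ are part of the input. NP-hardness refers to deterministic polynomial-time many-one reductions.

\begin{theorem}\label{thm:gap}
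Let $k\ge2$ and $0<\eps<1/4$. Given $\F_{q^m}$-linearly independent vectors $g_1,\dots,g_k\in\F_{q^m}^n$, each of rank $n$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[--] \emph{Yes:} $\rk(\sum_j\lambda_jg_j)\le(1/k+\eps)n$ for some $\lambda\in(\F_{q^m}^*)^k$.
\item[--] \emph{No:} $\rk(\sum_j\lambda_jg_j)\ge(1-\eps)n$ for all $\lambda\in\F_{q^m}^k\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:gab}
Let $k\ge1$ and $0<\eps<1/4$. Given $C=\Gab(g,k)\subset\F_{q^m}^n$ and $y\in\F_{q^m}^n$, it is NP-hard to distinguish $d(y,C)\le(1/2+\eps)n$ from $d(y,C)\ge(1-\eps)n$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
For codes $C$ of dimension $k$, one can approximate in deterministic polynomial time
\begin{enumerate}
\item $d(C)$ within a factor $k$, for $k\ge2$;
\item $d(y,C)$ within a factor $k+1$, for $k\ge1$;
\item $d(y,C)$ within a factor $2$ when $C$ is a Gabidulin code, for $k\ge1$.
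\end{enumerate}
In each case the algorithm returns a codeword achieving the factor, and approximation within any smaller constant factor is NP-hard.
\end{theorem}

Theorem~\ref{thm:gap} is proved along the chain
\[
\Lin\ \xrightarrow{\ \S\ref{sec:rat}\ }\ (G_0,W_0)\ \xrightarrow{\ \S\ref{sec:pair}\ }\ (G,W)\ \xrightarrow{\ \S\ref{sec:codes}\ }\ (g_1,\dots,g_k).
\]

\paragraph{From $\Lin$ to rational functions.} The spaces $G_0$ and $W_0$ consist of vectors of rational functions in variables $T$ and $z$. Their residues are tied together by the linear system, whose right-hand side is multiplied by a derivation $\partial$ in the variables $z$. A good assignment gives a multiplier $\mu$ sending most of $G_0$ into $W_0$. On a no-instance, every useful multiplier satisfies $\partial\mu=0$.

\paragraph{From rational functions to a pair of subspaces.} We append to each vector some of its derivatives in $z$. A multiplier must then nearly commute with these derivatives. The intended $\mu$ does, and no non-zero multiplier of degree one in $z$ with $\partial\mu=0$ can.

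\paragraph{From the pair to a code.} We tensor $k^2$ copies of $G$ and $W$ and impose a cyclic symmetry. On a no-instance, a linear relation confines the columns of the matrices to a subspace of $\cF^k$. Each suitable tensor factor lowers the dimension of this subspace on most of the space, until nothing is left.

\section{From $\Lin$ to rational functions}\label{sec:rat}

Fix $k\ge2$ and an integer $r\ge10k^2$, which controls all error terms. Put $s=\Delta+2$. Choose a prime $\ell\ge rk$ different from $p$ and an integer $R>128kr\ell s/\delta$. These are constants. Take an instance of $\Lin$ with $\eta=1/R$, and put
\[
h=32\ell N,\qquad L=rh,\qquad D=2rRL .
\]
Let $K$ be the smallest extension of $\F_q$ with more than $\max(4N,r\ell)$ elements. We identify the equations $e$ and the unknowns $a$ with distinct elements of $K^*$. Let $P\in K[T]$ be the monic polynomial having these elements as simple roots, so that $\deg P\le4N$ and $P(0)\ne0$.

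\subsection{One variable}

The coordinates of a vector of length $s$ are called \emph{sheets}. They are numbered $0,1,\dots,\Delta,\top$, where $\top=\Delta+1$. For each occurrence $a\in e$ choose a sheet $\alpha(e,a)\in\{1,\dots,\Delta\}$, so that different occurrences of one unknown get different sheets. We write $\ct_a$ for the constant term of the Laurent expansion in $T-a$.

\begin{definition}[admissible vector]
Let $F\supset K$ be a field with a $K$-linear derivation $\partial$. For $u\in F(T)^s$ with $u_\top$ regular at $e$, put
\[
\theta_e(u)=\sum_{a\in e}\ct_a\bigl(u_{\alpha(e,a)}\bigr)-b_e\,\partial\bigl(u_\top(e)\bigr).
\]
The vector $u$ is \emph{admissible} if $u_\top$ is a polynomial and, modulo $F[T]$,
\begin{equation}\label{eq:adm}
u_\alpha\equiv\sum_{(e,a):\,\alpha(e,a)=\alpha}\frac{c_{ea}\,u_\top(e)}{T-a}\quad(1\le\alpha\le\Delta),\qquad
u_0\equiv\sum_e\frac{\theta_e(u)}{T-e}.
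\end{equation}
\end{definition}

The derivative of a multiplier that preserves admissibility must solve the linear system. Below, a prime denotes $d/dT$.

\begin{lemma}\label{lem:product}
\emph{(i)} Let $\mu\in F[T]$ take the same value $\mu_0$ at all roots of $P$. Let $u$ be admissible, with $u_\top(e)=0$ whenever $\sum_{a\in e}c_{ea}\mu'(a)\ne b_e\partial\mu_0$. Then $\mu u$ is admissible.

\emph{(ii)} Let $\lambda\in F(T)^\rho$. Suppose that the vectors $v^t_j$ $(1\le t,j\le\rho)$ and $w^t=\sum_j\lambda_jv^t_j$ are admissible, and that the matrix $(v^t_{j,\top}(e))_{t,j}$ is invertible. Then $\lambda$ is regular at $e$ and at each $a\in e$, and
\[
\lambda(a)=\lambda(e)\quad(a\in e),\qquad\sum_{a\in e}c_{ea}\lambda'(a)=b_e\,\partial\lambda(e).
\]
\end{lemma}

\begin{proof}
Let $u$ be admissible. Let $\mu\in F(T)$ be regular at $e$ and at each $a\in e$, with $\mu(a)=\mu(e)$. The function $u_{\alpha(e,a)}$ has at most a simple pole at $a$, with residue $c_{ea}u_\top(e)$. Together with the Leibniz rule, this gives
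\begin{equation}\label{eq:leibniz}
\theta_e(\mu u)=\mu(e)\theta_e(u)+\Bigl(\sum_{a\in e}c_{ea}\mu'(a)-b_e\partial\mu(e)\Bigr)u_\top(e).
\end{equation}

(i) Multiplication by $\mu$ creates no pole. It multiplies all residues and all values $u_\top(e)$ by $\mu_0$. By \eqref{eq:leibniz} it also multiplies every $\theta_e(u)$ by $\mu_0$.

(ii) The relations $w^t_\top=\sum_j\lambda_jv^t_{j,\top}$ form a linear system for $\lambda$ that is regular and invertible at $e$. So $\lambda$ is regular at $e$. The relations on the sheet $\alpha(e,a)$, multiplied by $(T-a)/c_{ea}$, are regular at $a$. By \eqref{eq:adm}, their value at $a$ is the value of the previous system at $e$. So $\lambda$ is regular at $a$ and $\lambda(a)=\lambda(e)$. Finally, the residues at $e$ on the sheet $0$ give $\theta_e(w^t)=\sum_j\lambda_j(e)\theta_e(v^t_j)$. Comparing with \eqref{eq:leibniz} and inverting the matrix once more gives the last identity.
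\qed\end{proof}

\subsection{Several variables}

From now on we use $R$ variables $T_1,\dots,T_R$, and we put $\bP=\prod_iP(T_i)$. The \emph{$T$-degree} is the total degree in these variables. Let $z$ be a further list of $n_z$ variables, and let $V_d$ be the space of forms of degree $d$ in $K[z]$. Let $\partial$ be a derivation of $K[z]$ preserving $V_1$, hence every $V_d$. The constant $n_z$ and the derivation $\partial$ are chosen in Section~\ref{sec:pair}.

A \emph{field of constants} is a purely transcendental extension $F$ of $K$, possibly $K$ itself. We then write $\cF=F(T_1,\dots,T_R,z)$, and $\partial$ kills $F$ and the $T_i$. A subscript $F$ denotes extension of scalars from $K$ to $F$.

Sheets are now tuples $\pi\in\{0,\dots,\top\}^R$, ordered lexicographically. A \emph{line in direction $i$} is a set of $s$ sheets that differ only in the coordinate $i$. Let $\Omega(D_1,D_2,d)$ be the $K$-space of arrays $u=(u_\pi)$ such that
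\begin{itemize}
\item[--] each $\bP u_\pi$ lies in $K[T_1,\dots,T_R]\otimes V_d$, and its monomials have $T$-degrees in $[D_1,D_2+\deg\bP]$;
\item[--] for every $i$, the restriction of $u$ to each line in direction $i$ is admissible as a function of $T_i$, over the field generated by the other variables.
\end{itemize}
Let $\cP(D_1,D_2,d)\subset K[T_1,\dots,T_R]\otimes V_d$ be spanned by the monomials of $T$-degree in $[D_1,D_2]$.

\begin{lemma}\label{lem:leading}
Fix a sheet $\pi$. When $u$ runs over the elements of $\Omega(D_1,D_2,d)$ that vanish on all sheets above $\pi$, the entry $u_\pi$ runs exactly over $\cP(D_1,D_2,d)$. In particular $\dim\Omega(D_1,D_2,d)=s^R\dim\cP(D_1,D_2,d)$.
\end{lemma}

\begin{proof}
In \eqref{eq:adm}, the poles on a sheet are determined by the higher sheets. So $u_\pi$ has no pole in any $T_i$ and is a polynomial. Since $\bP(0)\neq0$, its $T$-degrees lie in $[D_1,D_2]$.

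For the converse, start with one variable. Put $T^\beta v$ on the sheet $\alpha$, where $v$ does not depend on $T$, and put zero above. Fill the lower sheets in decreasing order with the sums in \eqref{eq:adm}, after replacing each fraction $1/(T-t)$ by $(T/t)^\beta/(T-t)$. The result is admissible. It has the form $\mathcal L_{\beta,\alpha}(T,\partial)v$, where $\mathcal L_{\beta,\alpha}\in K(T)[\partial]^s$. The coefficients of $P\mathcal L_{\beta,\alpha}$ are polynomials with exponents in $[\beta,\beta+\deg P]$.

Now let $v\in V_d$ and $\sum_i\beta_i\in[D_1,D_2]$. The operators $\mathcal L_{\beta_i,\pi_i}(T_i,\partial)$ have commuting entries. Their tensor product, applied to $v$, therefore lies in $\Omega(D_1,D_2,d)$. It vanishes above $\pi$ and equals $v\prod_iT_i^{\beta_i}$ at $\pi$.
\qed\end{proof}

Put $d_z=rn_z$ and
\[
G_0=\Omega(D,D+L,d_z),\qquad W_0=\Omega(D,D+L+h,d_z+1).
\]

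\begin{proposition}\label{prop:yes0}
Let $(x_a)$ violate at most $N/R$ equations. Let $\mu\in\cP(0,h,1)$. Suppose that for each $i$, as a polynomial in $T_i$, it takes a single value $\mu_0$ at the roots of $P$ and has derivative $x_a\partial\mu_0$ at each unknown $a$. Then
\[
G_0^\circ=\{u\in G_0:\mu u\in W_0\}\quad\text{satisfies}\quad\dim G_0^\circ\ge(1-4/r)\dim W_0 .
\]
\end{proposition}

\begin{proof}
Put $b=\binom{D+L+h+R-1}{R-1}$ and $n_0=s^R(L+h+1)\,b\dim V_{d_z+1}$. By Lemma~\ref{lem:leading}, $\dim W_0\le n_0$. Each of the three ratios
\[
\frac{L+1}{L+h+1},\qquad\frac1b\binom{D+R-1}{R-1}\ge\Bigl(1-\frac{2L}D\Bigr)^{R},\qquad\frac{\dim V_{d_z}}{\dim V_{d_z+1}}=\frac{d_z+1}{d_z+n_z}
\]
is at least $1-1/r$. Hence $\dim G_0\ge(1-3/r)n_0$.

For a direction $i$ and a violated equation $e$, restrict $u\in G_0$ to the sheets with $\pi_i=\top$ and set $T_i=e$. The result lies in the space $\Omega(0,D+L,d_z)$ in $R-1$ variables, whose dimension is at most $s^{R-1}b\dim V_{d_z}\le n_0/L$. There are at most $N$ pairs $(i,e)$. So all these restrictions vanish on a subspace of codimension at most $Nn_0/L\le n_0/r$. By Lemma~\ref{lem:product}(i), this subspace lies in $G_0^\circ$.
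\qed\end{proof}

Call a sheet \emph{rich} if at least $R/(2s)$ of its coordinates equal $\top$. By Chebyshev's inequality, the fraction of sheets that are not rich is at most $4s/R\le1/r$.

\begin{proposition}\label{prop:no0}
Take a no-instance, a field of constants $F$, a rich sheet $\pi$ and $\lambda\in\cF^\rho$ with $1\le\rho<k$. Suppose that $v^t_j\in(G_0)_F$ $(1\le t,j\le\rho)$ vanish above $\pi$, that $w^t=\sum_j\lambda_jv^t_j\in(W_0)_F$ for every $t$, and that $Q=\det(v^t_{j,\pi})\ne0$. Then each $\lambda_j$ is homogeneous of degree one in $z$, and $\partial\lambda_j=0$.
\end{proposition}

\begin{proof}
By Cramer's rule $\lambda_j=Q_j/Q$, where $Q_j$ is obtained by replacing the column $j$ by $(w^t_\pi)_t$. By Lemma~\ref{lem:leading}, $Q$ and $Q_j$ are polynomials, homogeneous in $z$ of degrees $\rho d_z$ and $\rho d_z+1$. This proves the first claim. The polynomial
\[
E=Q\,\partial Q_j-Q_j\,\partial Q=Q^2\,\partial\lambda_j
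\]
has all its $T$-degrees in $[2\rho D,\,2\rho(D+L)+h]$, an interval of length at most $2kL$.

Fix $i$ with $\pi_i=\top$, and view all functions as functions of $T_i$. Define an assignment by $x_a=\lambda_j'(a)/\partial\lambda_j(a)$ if $\lambda_j$ is regular at $a$ and the denominator is non-zero, and by $x_a=0$ otherwise. Suppose that $E(e)\ne0$. Then $Q(e)\ne0$, because $Q(e)=0$ would imply $(\partial Q)(e)=0$. Hence $\partial\lambda_j(e)\ne0$, and Lemma~\ref{lem:product}(ii), applied on the line through $\pi$ in direction $i$, shows that $(x_a)$ satisfies $e$. By Lemma~\ref{lem:lin}, $E$ is therefore divisible by $T_i-e$ for at least $\delta N$ equations $e$.

Letting $i$ vary, we find at least $\delta NR/(2s)>2kL$ distinct factors $T_i-e$ of $E$. For a non-zero polynomial, consider the difference between its highest and lowest $T$-degrees. This difference is additive under products, and it equals $1$ for $T_i-e$ since $e\ne0$. It follows that $E=0$.
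\qed\end{proof}

\section{From rational functions to a pair of subspaces}\label{sec:pair}

We now choose $z$ and $\partial$, and add a test that excludes the multipliers left by Proposition~\ref{prop:no0}.

\subsection{A norm equation}

Let $K'/K$ have degree $\ell$, and let $\cO=K'[\tau]$ be the skew polynomial ring with $\tau x=x^{|K|}\tau$. We recall some standard facts \cite{Jac96,Rei03}.
\begin{itemize}
\item[--] The ring $\cO$ is a principal right ideal domain. It is free of rank $\ell^2$ over its centre $K[T]$, where $T=\tau^\ell$. As a basis we take the products of a $K$-basis of $K'$ with $1,\tau,\dots,\tau^{\ell-1}$.
\item[--] The algebra $\cD=\cO\otimes_{K[T]}K(T)$ is a cyclic division algebra of degree $\ell$, split at all places other than $0$ and $\infty$.
\item[--] The reduced trace $\Trd$ and the reduced norm $\Nrd$ are forms of degrees $1$ and $\ell$ in the coordinates, with coefficients in $K[T]$. For $\varphi\in\cO$ one has $\deg_T\Nrd\varphi=\deg_\tau\varphi$.
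\item[--] An extension of degree $\ell$ of $K(T)$ that has local degree $\ell$ at $0$ and at $\infty$ embeds in $\cD$. This is the Albert--Brauer--Hasse--Noether criterion \cite[\S\S28, 32]{Rei03}.
\item[--] A central division algebra of degree $\ell$ remains a division algebra under purely transcendental extensions, and under finite extensions of degree prime to $\ell$.
\end{itemize}
Put $\nu(T)=T+T^{8\ell N+1}$.

\begin{lemma}\label{lem:trace}
Let $f\in K[T]$ with $f(0)=0$ and $\deg f\le8N$. There is $\varphi\in\cO$, with coordinates of degree at most $8N$, such that $\Trd\varphi=f$ and $\Nrd\varphi=\nu$.
\end{lemma}

\begin{proof}
The polynomial $X^\ell-fX^{\ell-1}+(-1)^\ell\nu$ is Eisenstein at $0$. Its Newton polygon at $\infty$ has a single slope, of absolute value $8N+1/\ell$. It thus defines an extension of degree $\ell$, totally ramified at both places, and it has a root $\varphi_0\in\cD$. The right $\cO$-module $\sum_{i<\ell}\varphi_0^i\cO\subset\cD$ is non-zero and finitely generated, so it equals $\psi\cO$ for some $\psi\in\cD^*$. It is stable under left multiplication by $\varphi_0$. Hence $\varphi=\psi^{-1}\varphi_0\psi$ lies in $\cO$. It has the required trace and norm, and $\deg_\tau\varphi=8\ell N+1$ bounds its coordinates.
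\qed\end{proof}

Let $\bY_1,\dots,\bY_R$ be blocks of $\ell^2$ variables each. Write $\Trd_i$ and $\Nrd_i$ for the two forms in the block $\bY_i$, with $T$ replaced by $T_i$. Given a field of constants, let $\cS=\cF[\bY_1,\dots,\bY_R]$, graded by the degree in the $\bY_i$.

\begin{lemma}\label{lem:moment}
Let $\xi$ be a non-zero $\cF$-linear form on $\cS_{2\ell}$ that vanishes on $\Nrd_i\cdot\,\cS_\ell$ for all $i$. Then the bilinear form $(A,A')\mapsto\xi(AA')$ on $\cS_\ell$ has rank at least $\ell$.
\end{lemma}

\begin{proof}
We use two facts on the Hilbert function $H$ of a quotient of $\cS$ by a homogeneous ideal \cite[\S\S4.2--4.3]{BH98}. If $H(j)\le j$, then $H(j+1)\le H(j)$ (Macaulay). If moreover equality holds and the ideal is generated in degree $j$, then $H$ is constant from $j$ on (Gotzmann).

Put $J_j=\{A\in\cS_j:\xi(A\cS_{2\ell-j})=0\}$ for $j\le2\ell$, and $J_j=\cS_j$ for $j>2\ell$. This defines an ideal $J$. The Hilbert function $H$ of $\cS/J$ is positive up to degree $2\ell$, and $H(\ell)$ is the rank in question. Suppose that $H(\ell)<\ell$. Then $\ell>H(\ell)\ge\dots\ge H(2\ell)\ge1$, so $H(j)=H(j+1)$ for some $j$ with $\ell\le j<2\ell$.

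Let $J'\subset J$ be the ideal generated by $J_j$. In degree $j+1$ the dimension of $\cS/J'$ is at least $H(j+1)$ and at most $H(j)$. By Gotzmann's theorem, $J'$ defines a non-empty finite projective scheme of degree $H(j)<\ell$. It has a point over an extension $\cF'/\cF$ of degree less than $\ell$. All the $\Nrd_i$ vanish at this point, because $\Nrd_i\cdot\,\cS_{j-\ell}\subset J_j$. Some block $\bY_i$ of the point is non-zero. It is a non-zero element of reduced norm zero in $\cD\otimes_{K(T_i)}\cF'$. But $\cF/K(T_i)$ is purely transcendental and $\ell$ is prime, so this is a division algebra, a contradiction.
\qed\end{proof}

\subsection{The construction}

Add two variables $X_0,X_1$ to the $\bY_i$. Let $\cI$ be the finite set of forms of degree $2\ell$ obtained by multiplying one of
\[
A_0=X_1-\sum_{i=1}^RP(T_i)^{-2}\Trd_i,\qquad A_i=\Nrd_i-\nu(T_i)P(T_i)^{2\ell}X_0^\ell\quad(1\le i\le R)
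\]
by a monomial. The list $z$ has one variable $z_M$ for each monomial $M$ of degree $2\ell$ in $X_0,X_1,\bY_1,\dots,\bY_R$. To a form $A=\sum_MA_MM$ of degree $2\ell$ we attach a derivation $\nabla_A$, and we define $\partial$, by
\[
\nabla_A=\sum_MA_M\frac{\partial}{\partial z_M},\qquad
\partial=\sum_Mz_M\nabla_{\dot M},\qquad\text{where }\dot A=X_0\frac{\partial A}{\partial X_1}.
\]
If the coefficients of $A$ do not involve $z$, then
\begin{equation}\label{eq:bracket}
\nabla_A\,\partial-\partial\,\nabla_A=\nabla_{\dot A}.
\end{equation}

Fix a subset of $K$ with $r\ell$ elements. Let $\mathcal B$ be the set of all tuples $B=(B_1,\dots,B_r)$ of forms of degree $\ell$ in the $\bY_i$ with coefficients in this subset. Its size is a constant. For a tuple $u=(u_1,\dots,u_r)$ of arrays, let $\Theta_B(u)$ be the list of the arrays
\[
\nabla_Au_t\quad(A\in\cI,\ 1\le t\le r),\qquad\sum_{t=1}^r\nabla_{MB_t}u_t\quad(M\text{ a monomial of }\cS_\ell).
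\]
We define
\[
G=\bigoplus_{B\in\mathcal B}\{(u,\Theta_B(u)):u\in G_0^r\},\qquad
W=\bigoplus_{B\in\mathcal B}\{(u,\Theta_B(u)):u\in W_0^r\}.
\]
These are $K$-subspaces of $K(T_1,\dots,T_R,z)^{S_0}$ for a constant $S_0$. We put $\omega=\dim W$, so that $\dim G\le\omega$.

\subsection{Yes-instances}

\begin{proposition}\label{prop:yes}
For a yes-instance there is a non-zero $\mu\in\cP(0,h,1)$ such that $G^\circ=\{y\in G:\mu y\in W\}$ has dimension at least $(1-5/r)\omega$.
\end{proposition}

\begin{proof}
Let $(x_a)$ violate at most $N/R$ equations. By interpolation there is a multiple $f$ of $TP$, of degree at most $8N$, with $f'(a)=x_a$ for every unknown $a$. Take $\varphi$ from Lemma~\ref{lem:trace}, identified with its vector of coordinates, and put
\[
\bp=\Bigl(1,\ \sum_if(T_i),\ P(T_1)^2\varphi(T_1),\dots,P(T_R)^2\varphi(T_R)\Bigr),\qquad\mu=\sum_Mz_MM(\bp).
\]
The coordinates of $\bp$ have degree at most $16N$, so $\mu\in\cP(0,h,1)$. It is non-zero because $X_0(\bp)=1$. We have $\nabla_A\mu=A(\bp)$ for every $A$, and all forms of $\cI$ vanish at $\bp$.

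Fix $i$. As a function of $T_i$, the point $\bp$ takes the same value $\bp_0$ at all roots of $P$. Its derivative at an unknown $a$ is $(0,x_a,0,\dots,0)$. So the derivative of $\mu$ at $a$ is $x_a\sum_Mz_M\dot M(\bp_0)=x_a\partial\mu_0$, where $\mu_0=\sum_Mz_MM(\bp_0)$. Proposition~\ref{prop:yes0} therefore applies.

By the Leibniz rule, the arrays in $\Theta_B(\mu u)-\mu\Theta_B(u)$ are $A(\bp)u_t=0$ and $M(\bp)\sum_tB_t(\bp)u_t$. Hence $(u,\Theta_B(u))\in G^\circ$ as soon as $u\in(G_0^\circ)^r$ and $\sum_tB_t(\bp)u_t=0$. The polynomial $B_t(\bp)$ has degree at most $h$ and does not involve $z$. Modulo $P(T_i)^2$ it does not depend on $T_i$. By Lemma~\ref{lem:product}(i), the sum $\sum_tB_t(\bp)u_t$ always lies in $\Omega(D,D+L+h,d_z)$, whose dimension is at most $\dim W_0$. Each $B$ thus contributes at least $(r-5)\dim W_0$ to $\dim G^\circ$, and exactly $r\dim W_0$ to $\omega$.
\qed\end{proof}

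\subsection{No-instances}

We need a variant of a result of Bre\v sar and \v Semrl \cite{BS99}, and include the proof.

\begin{lemma}\label{lem:separate}
Let $\Xi$ be a space of linear maps defined on $\cS_\ell$, with $\dim_\cF\Xi\le k$, whose non-zero elements have rank at least $\ell$. For all but a fraction $1/r$ of the tuples $B\in\mathcal B$, the map $(\xi_1,\dots,\xi_r)\mapsto\sum_t\xi_t(B_t)$ is injective on $\Xi^r$.
\end{lemma}

\begin{proof}
First assume only that the ranks are at least $k$, and choose $A\in\cS_\ell$ maximizing $\dim\Xi A$. Suppose that $\xi(A)=0$ with $\xi\ne0$. Then $\dim\Xi A<k$, so $\xi(A')\notin\Xi A$ for some $A'$. For all but finitely many $c\in\cF$, the space $\Xi(A+cA')$, which contains $\xi(A')$, then has larger dimension than $\Xi A$. This is impossible, so $\xi\mapsto\xi(A)$ is injective.

Apply this for $t=1,\dots,r$ to the maps taken modulo $\Xi B_1+\dots+\Xi B_{t-1}$, whose ranks are at least $\ell-(r-1)k\ge k$. We obtain a tuple $B\in\cS_\ell^r$ for which the map of the statement is injective. So one of its maximal minors is a non-zero polynomial, of degree at most $rk\le\ell$, in the coefficients of $B$. By the Schwartz--Zippel lemma it vanishes on a fraction at most $\ell/(r\ell)$ of $\mathcal B$.
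\qed\end{proof}

For $B\in\mathcal B$ and a sheet $\pi$, the \emph{block} $(B,\pi)$ consists of the $r$ positions that carry $u_{1,\pi},\dots,u_{r,\pi}$ in the summand $B$. Order the blocks first by $B$, arbitrarily, and then by $\pi$. An element of $G_F$ or $W_F$ that vanishes on all blocks is zero. So a non-zero matrix with rows in these spaces has a \emph{leading block}, the largest one on which it does not vanish.

Fix $j_0\in\{1,\dots,k\}$ and an $\cF$-subspace $\Phi\subset\cF^k$. Consider the $k\times S_0$ matrices whose row $j_0$ lies in $W_F$, whose other rows lie in $G_F$, and whose columns all lie in $\Phi$. Let $\Phi_{B,\pi}\subset\Phi$ be spanned by the columns in the block $(B,\pi)$ of those matrices whose leading block is $(B,\pi)$.

\begin{proposition}\label{prop:no}
Take a no-instance and a field of constants $F$. Suppose that $\Phi$ does not contain the $j_0$-th unit vector, and that the coordinate $j_0$ is not identically zero on $\Phi$. Then $\Phi_{B,\pi}\ne\Phi$ for all but a fraction $2/r$ of the blocks.
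\end{proposition}

\begin{proof}
Deleting the coordinate $j_0$ is injective on $\Phi$. So there is a set $J\not\ni j_0$ such that $\Phi$ projects isomorphically onto $\cF^J$. On $\Phi$, the coordinate $j_0$ equals $\lambda\cdot v$, where $v\in\cF^J$ is the projection and $\lambda\in\cF^J$ is non-zero. We may assume that $\Phi_{B,\pi}=\Phi$ for some block with $\pi$ rich, since otherwise there is nothing to prove.

\emph{Derivations that kill $\lambda$.} Choose $|J|$ of the columns defining this $\Phi_{B,\pi}$ that form a basis of $\Phi$. The arrays in which they occur satisfy the hypotheses of Proposition~\ref{prop:no0}. So $\lambda$ is homogeneous of degree one in $z$, and $\partial\lambda=0$. For these arrays $w^t=\lambda\cdot v^t$. Since the columns of the part $\Theta_B$ also lie in $\Phi$, we have $\nabla_Aw^t=\lambda\cdot\nabla_Av^t$ for $A\in\cI$. Hence $(\nabla_A\lambda)\cdot v^t_\pi=0$ for every $t$, and $\nabla_A\lambda=0$. By \eqref{eq:bracket}, $\nabla_{\dot A}\lambda=0$ as well. For $A=A_0M$ we have $\dot A=X_0M+A_0\dot M$. Therefore $\nabla_{X_0M}\lambda=0$ for every monomial $M$ of degree $2\ell-1$.

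\emph{Moment matrices.} For $v\in\cF^J$, define an $\cF$-linear form on the forms of degree $2\ell$ by $\xi_v(A)=v\cdot\nabla_A\lambda$. We have shown that $\xi_v$ vanishes on the ideal generated by $X_0,A_0,A_1,\dots,A_R$, which contains the $\Nrd_i$. Modulo $X_0$ and $A_0$, every form is congruent to an element of $\cS$. So a non-zero $\xi_v$ has a non-zero restriction to $\cS_{2\ell}$. By Lemma~\ref{lem:moment}, it induces a map $\cS_\ell\to\cS_\ell^*$ of rank at least $\ell$. Apply Lemma~\ref{lem:separate} to the space $\Xi$ of these maps, which depends only on $\lambda$.

\emph{Conclusion.} Let $B$ be any tuple for which the map of Lemma~\ref{lem:separate} is injective, and let $\pi$ be any sheet. Take a matrix with leading block $(B,\pi)$, and let $v_1,\dots,v_r\in\cF^J$ be the projections of its columns in this block. As above, the last arrays of $\Theta_B$ give $\sum_t\xi_{v_t}(MB_t)=0$ for all monomials $M\in\cS_\ell$. Hence $\xi_{v_t}=0$ for all $t$. By Euler's identity,
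\[
\lambda\cdot v_t=\xi_{v_t}\Bigl(\sum_Mz_MM\Bigr)=0 .
\]
The coordinate $j_0$ thus vanishes on $\Phi_{B,\pi}$, and $\Phi_{B,\pi}\ne\Phi$.
\qed\end{proof}

\section{From the pair to a code}\label{sec:codes}

\subsection{Tensor products}

Let $\mathcal C$ be a finite set of \emph{copies}. Each copy has its own variables $T_1,\dots,T_R,z$ and a \emph{type} in $\{1,\dots,k\}$. Let $E_j(\mathcal C)$ be the tensor product over $K$ with one factor for each copy, equal to $W$ if the copy has type $j$ and to $G$ otherwise. Its elements are vectors of rational functions in all these variables, indexed by $\{1,\dots,S_0\}^{\mathcal C}$.

Let $F$ be a field of constants, and let $F(\mathcal C)$ be obtained by adjoining the variables of all copies. For a subspace $\Phi\subset F(\mathcal C)^k$, let $Z(\mathcal C,F,\Phi)$ be the $F$-space of matrices with row $j$ in $E_j(\mathcal C)_F$ for every $j$ and with all columns in $\Phi$. Its dimension is always at most $k\omega^{|\mathcal C|}$.

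\begin{lemma}\label{lem:tensor}
Take a no-instance. Suppose that $\Phi$ contains no unit vector, that $\dim\Phi\le\rho$, and that $\mathcal C$ has at least $\rho$ copies of each type. Then
\[
\dim_FZ(\mathcal C,F,\Phi)\le\frac{2\rho k}{r}\,\omega^{|\mathcal C|}.
\]
\end{lemma}

\begin{proof}
We use induction on $\rho$, for all $F$ at once. The case $\Phi=0$ is trivial. Otherwise choose a coordinate $j_0$ that does not vanish on $\Phi$, and a copy $c$ of type $j_0$. Put $\mathcal C'=\mathcal C\setminus\{c\}$. Apply Proposition~\ref{prop:no} to the copy $c$, with field of constants $F(\mathcal C')$. It gives subspaces $\Phi_{B,\pi}\subset\Phi$, which are proper for all but a fraction $2/r$ of the $b$ blocks.

Filter $Z=Z(\mathcal C,F,\Phi)$ by the leading block in the factor $c$. Let $\bx\in Z$ have leading block $(B,\pi)$. Fixing the indices of the other copies gives a $k\times S_0$ matrix as in Proposition~\ref{prop:no}, which vanishes on all larger blocks. So every column of $\bx$ whose $c$-index is in the block lies in $\Phi_{B,\pi}$. Fixing instead the $c$-index at one of the $r$ positions of the block therefore gives an element of
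\[
Z_{B,\pi}=Z(\mathcal C',F(\{c\}),\Phi_{B,\pi}).
\]
Expand the rows of this element in $K$-bases of the $E_j(\mathcal C')$. By Lemma~\ref{lem:leading}, each coefficient lies in a fixed $F$-space of polynomials, of dimension at most $\dim\cP(D,D+L+h,d_z+1)=\omega/(rb)$. Moreover, the elements of $Z_{B,\pi}$ are determined by a fixed set of $\dim Z_{B,\pi}$ coefficients, where this dimension is taken over $F(\{c\})$. Summing over the positions and the blocks gives
\[
\dim_FZ\le\frac\omega b\sum_{(B,\pi)}\dim Z_{B,\pi}\le\omega\Bigl(\frac2r\,k+\frac{2(\rho-1)k}r\Bigr)\omega^{|\mathcal C'|}.
\]
Here we used the trivial bound when $\Phi_{B,\pi}=\Phi$, and the induction hypothesis otherwise.
\qed\end{proof}

\subsection{The cyclic system}

Take $\mathcal C=\{1,\dots,k\}^2$, where the copy $(j,t)$ has type $j$, and write $E_j=E_j(\mathcal C)$. Let $\iota$ move the tensor factor $(j,t)$ to the place $(j+1,t)$, with $j$ read modulo $k$, and rename the variables accordingly. It is a $K$-linear bijection $E_j\to E_{j+1}$. Let $U$ be the system over $K(\mathcal C)$ formed by the matrices with rows
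\[
y,\ \iota y,\ \dots,\ \iota^{k-1}y\qquad(y\in E_1).
\]

\begin{proposition}\label{prop:system}
For a yes-instance, $\agr_U(\lambda)\ge1-1/k-6k^2/r$ for some $\lambda$ whose coordinates are non-zero polynomials of partial degrees at most $h$. For a no-instance, $\agr_U(\lambda)\le4k^2/r$ for every non-zero $\lambda\in K(\mathcal C)^k$.
\end{proposition}

\begin{proof}
All kernels are $K$-spaces, so agreements can be computed with dimensions over $K$. The estimate in the proof of Proposition~\ref{prop:yes0} gives $\dim G\ge(1-3/r)\omega$ for every instance. Hence $\omega^{k^2}/2\le\dim U\le\omega^{k^2}$.

Take a yes-instance, and $\mu$ and $G^\circ$ from Proposition~\ref{prop:yes}. Let $\mu_j$ be the product of the copies of $\mu$ of type $j$, and let $\lambda_j=\prod_{j'\ne j}\mu_{j'}$. The space $E^\circ=(G^\circ)^{\otimes\mathcal C}$ is stable under $\iota$, and its dimension $n_1$ is at least $(1-5k^2/r)\dim U$. For $v\in E^\circ$ we have $y=\mu_1v\in E_1$ and
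\[
\sum_j\lambda_j\,\iota^{j-1}y=\mu_1\cdots\mu_k\,(v+\iota v+\dots+\iota^{k-1}v).
\]
The map $\iota$ permutes a product basis of $E^\circ$. The rank of $1+\iota+\dots+\iota^{k-1}$ is at most the number of orbits, which is at most $n_1/k+\sqrt{n_1}$ by Burnside's lemma. Since $\sqrt{n_1}\ge\dim G^\circ\ge r$, the kernel has dimension at least $(1-1/k-1/r)n_1$. This gives the first claim.

Take a no-instance and $\lambda\ne0$. Let $\Phi$ consist of the vectors that are killed by $\lambda$ and vanish at every coordinate $j$ with $\lambda_j=0$. It contains no unit vector. Replacing the rows $j$ with $\lambda_j=0$ by zero maps the kernel of $\lambda$ on $U$ into $Z(\mathcal C,K,\Phi)$. This map is injective, because any one row determines $y$. By Lemma~\ref{lem:tensor} with $\rho=k$, the kernel has dimension at most $(2k^2/r)\omega^{k^2}$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:proof}

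Take $r\ge10k^2/\eps$. Apply Lemma~\ref{lem:flat} to $U$, and multiply by a common denominator. This gives a system $U'$ with one column and polynomial entries. On a yes-instance, the vector $\lambda$ of Proposition~\ref{prop:system} has agreement at least $1-1/k-\eps$. On a no-instance, every non-zero vector has agreement at most $5k^2/r\le\eps$.

\emph{Shape of the instance.} Each of the $k$ coordinates is injective on $U'$. Moreover $U'$ contains $k$ vectors that are independent over the function field. Indeed, a monomial of $T$-degree $D$ placed on the lowest sheet gives non-zero elements of $G$ and $W$ that stay in these spaces after multiplication by $T_1^i$, for $0\le i<k$. So $U'$ contains vectors $(\zeta_1^iy_1,\dots,\zeta_k^iy_k)$ for $0\le i<k$, with distinct variables $\zeta_j$ and all $y_j\ne0$. Their determinant is a non-zero multiple of a Vandermonde determinant.

\emph{The gap.} Apply Lemma~\ref{lem:spec}, with $H>h$ larger than all partial degrees in $U'$, and let $\F_{q^m}=K(\gamma)$. An $\F_q$-basis of the specialized system gives rows $g_1,\dots,g_k$, which are independent and of rank $n$. On a yes-instance, $\lambda$ specializes to a vector of $(\F_{q^m}^*)^k$ with at least the same agreement. An $\F_q$-subspace of a system with one column is killed by some non-zero vector exactly when the matrix of a basis has rank less than $k$. This condition is unchanged by specialization. So on a no-instance all non-zero vectors still have agreement at most $\eps$. The gap follows from \eqref{eq:agr}.

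\emph{Polynomial time.} The sizes are listed in Table~\ref{tab:sizes}. There are constantly many variables and all degrees are $O(N)$, so polynomials can be written densely. Lemma~\ref{lem:leading} gives explicit bases of $G_0$ and $W_0$, and the later spaces are obtained from them by explicit formulas. The element $\varphi$ of Lemma~\ref{lem:trace} is used only in the analysis. The finite fields are constructed deterministically by Shoup's algorithm \cite{Sho90}, and their representation can be changed by Lenstra's algorithm \cite{Len91}. \qed

\begin{table}[ht]
\centering
\caption{Sizes for a system of $N$ equations. Constants depend on $q$, $k$ and $\eps$.}\label{tab:sizes}
\begin{tabular}{@{}l@{\qquad}l@{}}
\toprule
Object & Size\\
\midrule
$r$, $\ell$, $R$, $n_z$, $d_z$, $|\mathcal B|$, $S_0$ & constants, chosen in this order\\
$h$, $L$, $D$, $H$, $|K|$ & $O(N)$\\
$\omega=\dim_KW$ & $O(N^R)$\\
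length $n$ & $O(N^{k^2R}\log N)$\\
extension degree $m$ & $O(N^{k^2(R+n_z)+1}\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences}\label{sec:cons}

\subsection{Gabidulin codes}

\begin{proof}[of Theorem~\ref{thm:gab}]
Take the system $U'$ of Section~\ref{sec:proof} for dimension two and error $\eps/2$, before specialization. Call its field $\cF$, and write its elements as pairs $(y,g)$. With a new variable $Y$ and a constant $t\ge2k^2/\eps$, put $U''=\sum_{i<t}Y^iU'$. Consider the system
\[
\{(y,g,g^q,\dots,g^{q^{k-1}}):(y,g)\in U''\}\subset\cF(Y)^{k+1}.
\]
On a yes-instance, there is $\lambda_0\in\cF$ such that $y=\lambda_0g$ on a subspace of relative dimension at least $1/2-\eps$.

Take a no-instance and any $\lambda_0,\dots,\lambda_{k-1}\in\cF(Y)$. Filter the space of solutions of $y=\sum_j\lambda_jg^{q^j}$ by the order $i$ at $Y=0$. Both $y$ and $g$ have order exactly $i$, because both coordinates are injective on $U'$. The non-zero terms of the equation thus have orders $i$ and $\ord\lambda_j+q^ji$, and the smallest order must occur twice. Apart from the pair $y,\lambda_0g$, any two terms have the same order for at most one $i$. So, outside at most $k^2$ values of $i$, the terms of smallest order are exactly $y$ and $\lambda_0g$. Then $\lambda_0$ has order zero, and the coefficient $(y_i,g_i)\in U'$ of $Y^i$ satisfies $y_i=\lambda_0(0)g_i$. Such coefficients form a space of dimension at most $(\eps/2)\dim U'$. The solution space therefore has relative dimension at most $\eps/2+k^2/t\le\eps$.

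Now apply Lemma~\ref{lem:spec} to this system, whose degrees are still $O(N)$. The first row becomes a received word. The other rows generate $\Gab(g,k)$, where $g$ has rank $n$. A subspace satisfies some equation $y=\sum_j\lambda_jg^{q^j}$ exactly when the matrix of a basis keeps its rank after deletion of the first row. This condition is unchanged by specialization, and the theorem follows from \eqref{eq:agr}.
\qed\end{proof}

In particular, for fixed $k$ and any fixed rational $\rho\in(1/2,1)$, decoding Gabidulin codes of dimension $k$ at radius $\lfloor\rho n\rfloor$ is NP-complete.

\subsection{Approximation thresholds}

The upper bounds rest on the following statement, in which the dimension need not be fixed.

\begin{proposition}\label{prop:algo}
Given a code $C\subset\F_{q^m}^n$ and $1\le w\le n$, one can compute in deterministic polynomial time a subcode $C(w)$ that contains all words of $C$ of rank at most $w$, and whose words all have rank at most $w\dim C(w)$.
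\end{proposition}

\begin{proof}
Let $\sigma$ raise each coordinate to the power $q$. Put $C_0=C$ and
\[
C_{t+1}=C_t\cap\sigma^{-w}\bigl(C_t+\sigma C_t+\dots+\sigma^{w-1}C_t\bigr).
\]
These codes are computed by linear algebra. They stabilize after at most $\dim C$ steps, at a code $C(w)$.

Let $\rk(c)\le w$. Then $c$ is a combination of $w$ vectors of $\F_q^n$, so $c,\sigma c,\dots,\sigma^wc$ are dependent. Some $\sigma^jc$ with $j\le w$ is thus a combination of the preceding ones. Applying $\sigma^{w-j}$ shows that $\sigma^wc$ lies in the span of $c,\dots,\sigma^{w-1}c$. So $c\in C_t$ implies $c\in C_{t+1}$.

The space $C(w)+\dots+\sigma^{w-1}C(w)$ is stable under $\sigma$, and therefore has a basis in $\F_q^n$. The rank of each of its vectors is at most its dimension, which is at most $w\dim C(w)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
1. Take the least $w$ with $C(w)\ne0$. Then $w\le d(C)$, and any non-zero word of $C(w)$ has rank at most $k\,d(C)$. By Theorem~\ref{thm:gap}, every factor less than $(1-\eps)/(1/k+\eps)$ is NP-hard, and $\eps$ is arbitrary.

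2. We may assume $y\notin C$. Put $C'=C+\F_{q^m}y$, and take the least $w$ with $C'(w)\not\subset C$. Then $w\le d(y,C)$, and $C'(w)$ contains a vector $y-c$ with $c\in C$. Its rank is at most $(k+1)\,d(y,C)$. For hardness, apply Theorem~\ref{thm:gap} in dimension $k+1$, with $C=\langle g_1,\dots,g_k\rangle$ and $y=g_{k+1}$. On a yes-instance $\lambda_{k+1}\ne0$, so $d(y,C)\le(1/(k+1)+\eps)n$. On a no-instance $d(y,C)\ge(1-\eps)n$.

3. If $d(y,C)\le(n-k)/2$, the decoder of \cite{Gab85} finds the nearest codeword. Otherwise, interpolation on $k$ positions gives a codeword at distance at most $n-k<2\,d(y,C)$. Hardness follows from Theorem~\ref{thm:gab}.
\qed\end{proof}

\subsection{Comparison with the Hamming metric}

In the Hamming metric, both problems are solved exactly with $n^{O(k)}$ field operations, by enumerating sets of at most $k$ positions. The approximation threshold in fixed dimension is therefore $1$. In the rank metric it grows linearly with $k$, and there is a sharp transition at the relative radius $1/(k+1)$. For $\rho<1/(k+1)$, a word within $\rho n$ of the code can be distinguished in polynomial time from a word farther than $(k+1)\rho n$. For $1/(k+1)<\rho<1-\eps$, it is NP-hard to distinguish it even from a word at distance at least $(1-\eps)n$.

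\section{Discussion and open questions}\label{sec:disc}

\paragraph{The extension degree.} Our instances have $m$ much larger than $n$, and the exponent of the reduction grows quickly with $k$ and $1/\eps$. We do not know whether the same thresholds hold when $m=O(n)$.

\paragraph{Growing dimension.} The algorithms work for every $k$, whereas the reduction is polynomial only for fixed $k$. It would be interesting to know whether the factor $2$ remains optimal for Gabidulin codes of constant rate.

\paragraph{Unique decoding.} Our reduction gives no promise that the code of a yes-instance has large minimum distance. Codes used in cryptography do have a large distance. Does the gap between $n/(k+1)$ and $n$ remain hard under this promise, for $k\ge2$? Nothing here concerns random instances.

\section{Conclusion}

For $\F_{q^m}$-linear codes of fixed dimension $k$, with $q$ fixed and $m$ part of the input, Frobenius linearization approximates the minimum distance within $k$ and the nearest codeword within $k+1$. For Gabidulin codes, unique decoding and interpolation give a factor $2$. Unless $\mathrm P=\mathrm{NP}$, none of these three constants can be lowered.

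\end{document}
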